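# THE SHARP BEST-ITERATE RATE OF MODIFIED MANN ITERATION FOR ASYMPTOTICALLY NONEXPANSIVE MAPPINGS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be an asymptotically nonexpansive self-mapping of a closed convex subset of a real Hilbert space. Assume that $T$ has a fixed point and that its constants satisfy $\sum(k_n-1)<\infty$. For the modified Mann iteration with steps in a compact subinterval of $(0,1)$, we prove that $\sum n\|x_n-Tx_n\|^2<\infty$. This improves the known bound $O(1/\sqrt n)$ for the smallest of the first $n$ residuals to $o(1/n)$. We also obtain the rate $o(1/\sqrt n)$ for the last iterate. An example in $\ell^2$ shows that the rate $o(1/n)$ is optimal under these hypotheses.

**Key Words and Phrases:** Modified Mann iteration, asymptotically nonexpansive mappings, optimal rate, last iterate, Hilbert spaces.

**2020 Mathematics Subject Classification:** 47H09, 47H10, 47J26, 65K10.

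## 1. Introduction

Let $H$ be a real Hilbert space and let $C\subset H$ be nonempty, closed and convex. Following Goebel and Kirk [5], we call $T:C\to C$ asymptotically nonexpansive with constants $k_n\ge1$ if $k_n\to1$ and
$$\|T^nx-T^ny\|\le k_n\|x-y\|\quad\forall x,y\in C,\ n\ge1.$$
We write $F(T)$ for its fixed point set. To approximate a point of $F(T)$, Schu [11, 12] proposed the modified Mann iteration
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nT^nx_n,\qquad x_1\in C.\tag{1.1}$$
The usual hypotheses for this scheme are
$$F(T)\ne\emptyset,\qquad\sum_{n=1}^\infty(k_n-1)<\infty,\qquad0<a\le\alpha_n\le b<1.\tag{1.2}$$
They ensure that $\|x_n-Tx_n\|\to0$ and that $\{x_n\}$ converges weakly to a fixed point [10, 11].

Kohlenbach and Lambov [6] and Kohlenbach and Leuştean [7] obtained metastability bounds for the residual in uniformly convex spaces. In particular, on bounded convex subsets of CAT(0) spaces, one of the first $O(\epsilon^{-2})$ iterates has residual below $\epsilon$ [7, Cor. 3.11]. In Hilbert spaces, Shehu gave the following result.

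**Theorem 1.1.** (see [13, Thm. 3.1]) *Under* (1.2), *the minimum over $1\le j\le n$ of each of the quantities*
$$\|x_j-T^jx_j\|,\quad\|x_{j+1}-x_j\|,\quad\|x_{j+1}-T^jx_{j+1}\|,\quad\|x_j-Tx_j\|\tag{1.3}$$
*is $O(1/\sqrt n)$.*

The rate $O(1/n)$ in the abstract of [13] is thus established for the squares of these quantities. None of these results gives a rate at a prescribed iterate.

For a nonexpansive mapping and the Krasnoselskii-Mann iteration, in which $T$ replaces $T^n$, the residual is monotone. With steps as in (1.2), it is $O(1/\sqrt n)$ in normed spaces [3] and $o(1/\sqrt n)$ in Hilbert spaces [4, 9]. Rates $O(1/n)$ and $o(1/n)$ for nonexpansive mappings have been reached by adding an anchor [8] or momentum [2].

We show that (1.1) is faster than Theorem 1.1 suggests. Assuming only (1.2), we prove that
$$\min_{1\le j\le n}\|x_j-Tx_j\|=o(1/n),$$
and that all four quantities in (1.3) are $o(1/\sqrt j)$ without taking a minimum. The first rate is optimal under (1.2), and so is the second for the first three quantities. The main idea is to follow the sum $\sum_{t\le n}\|x_n-T^tx_n\|^2$, for which pairing $t$ with $n-t$ yields an exact identity.

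Section 2 contains notation and two known lemmas. Section 3 proves the rates and the lower bounds, and Section 4 records what remains open.

## 2. Preliminaries

Put $k_0=1$, $L=\sup_jk_j$ and $\kappa_j=k_j^2-1$. Under (1.2) we have $\sum\kappa_j<\infty$. For $x,y\in C$ and $j\ge0$, let
$$\delta_j(x,y)=\|x-y\|^2-\|T^jx-T^jy\|^2\ \ge\ -\kappa_j\|x-y\|^2 .$$
We use the identity
$$\|(1-\gamma)u+\gamma v\|^2=(1-\gamma)\|u\|^2+\gamma\|v\|^2-\gamma(1-\gamma)\|u-v\|^2.\tag{2.1}$$
The first lemma is a two-point form of Zarantonello's inequality [14].

**Lemma 2.1.** *If $x,y\in C$, $\gamma\in[0,1]$ and $x^*=(1-\gamma)x+\gamma y$, then*
$$\|T^jx^*-(1-\gamma)T^jx-\gamma T^jy\|^2\le\delta_j(x,y)+\kappa_j\|x-y\|^2.$$

*Proof.* Apply (2.1) to $u=T^jx^*-T^jx$ and $v=T^jx^*-T^jy$. The left side is then at most $\gamma(1-\gamma)(k_j^2\|x-y\|^2-\|T^jx-T^jy\|^2)$. $\square$

For the sequence (1.1), define
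$$\Delta_n=T^nx_n-x_n,\qquad A_n(t)=x_n-T^tx_n,\qquad g_n(t)=A_{n+1}(t)-A_n(t),$$
$$\rho_n=\max_{0\le t\le n}\|A_n(t)\|,\qquad r_n=\|\Delta_n\|+\|x_n-Tx_n\|+\frac1n.$$
Then $x_{n+1}-x_n=\alpha_n\Delta_n$ and $\|\Delta_n\|\le\rho_n$. Moreover, for all $t\ge0$,
$$\|T^{t+1}x_n-T^tx_n\|\le Lr_n,\qquad\|g_n(t)\|\le(1+L)r_n.\tag{2.2}$$
Unless stated otherwise, constants in $O(\cdot)$ depend only on $a$, $b$ and $\{k_n\}$. The next estimate underlies Theorem 1.1.

**Lemma 2.2.** (cf. [12, 13]) *Assume* (1.2), *and let $\|x_1-p\|=1$ for some $p\in F(T)$. Then $\|T^tx_n-p\|=O(1)$ for all $t,n$, and $\sum r_n^2=O(1)$.*

*Proof.* By (2.1),
$$\|x_{n+1}-p\|^2\le(1+\kappa_n)\|x_n-p\|^2-a(1-b)\|\Delta_n\|^2.$$
This gives the first assertion and $\sum\|\Delta_n\|^2=O(1)$. It remains to note that
$$\|x_n-Tx_n\|\le\|x_n-T^{n+1}x_n\|+L\|\Delta_n\|\le\|\Delta_{n+1}\|+(1+2L)\|\Delta_n\|.\qquad\square$$

## 3. Main results

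**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space, let $T:C\to C$ be asymptotically nonexpansive, and let $\{x_n\}$ be given by* (1.1). *Assume* (1.2) *and put $R=\operatorname{dist}(x_1,F(T))$. There is a constant $M$, depending only on $a$, $b$ and $\{k_n\}$, such that:*

(i) $\displaystyle\sum_{n=1}^\infty n\|x_n-Tx_n\|^2\le M^2R^2$;

(ii) $\displaystyle\min_{1\le j\le n}\|x_j-Tx_j\|\le\frac{\sqrt2MR}{n}$ *for all $n$, and this minimum is $o(1/n)$;*

(iii) $\displaystyle\max_{1\le t\le n}\|x_n-T^tx_n\|\le\frac{MR}{\sqrt n}$ *for all $n$, and this maximum is $o(1/\sqrt n)$;*

(iv) *each quantity in* (1.3) *is at most $MR/\sqrt j$ and is $o(1/\sqrt j)$.*

*Proof.* It suffices to prove the bounds with $R$ replaced by $\|x_1-p\|$ for an arbitrary $p\in F(T)$. The case $x_1=p$ is trivial, so we rescale to have $\|x_1-p\|=1$.

Step 1 sets up the treatment of error terms. Steps 2 and 3 compare the orbits of different iterates. Steps 4 to 6 combine these comparisons and prove (iii) and (iv). Steps 7 and 8 prove (i) and (ii).

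**Step 1. Error terms.** Fix integers $J,N\ge1$ and a number $\lambda\in(0,1/2]$. We shall later choose $\lambda$, then choose $J$, and finally let $N\to\infty$. Until then, constants in $O(\cdot)$ may depend on $\lambda$, but not on $J$ or $N$. Put
$$\eta=\frac1J+\sum_{j>J}\kappa_j,\qquad e_n=\eta\rho_n^2+J^5r_n^2,\qquad\chi_n=\Big(1+\frac nN\Big)^{-3},\qquad\mathcal E=\sum_n\chi_ne_n.$$
Note that $1/8\le\mathcal E<\infty$.

Given indices $i,n$, let $\Gamma=1+|n-i|$. As $l$ runs from $\min(i,n)$ to $\max(i,n)$, let $e_{i,n}=\sum e_l$, $\rho=\max\rho_l$ and $r=\max r_l$. Each of $\eta\rho^2$, $J^2r\rho$ and $r^2$ is at most $e_{i,n}$. Also $\rho/n=O(r)$.

Set $\beta_0=0$, $\beta_j=1/J$ for $1\le j\le J$, and $\beta_j=\kappa_j/\eta$ for $j>J$. Then $\sum\beta_j\le2$, and
$$\delta_j(T^sx_i,T^tx_n)\ge-\beta_j\,O(\Gamma^2e_{i,n})\qquad(0\le s\le i,\ 0\le t\le n,\ j\ge0).\tag{3.1}$$
Indeed, the two points are at distance at most $3\Gamma\rho$, which settles the case $j>J$. For $j\le J$, the mapping $T^j$ moves each of them by at most $JLr$, so $|\delta_j|=O(\Gamma Jr\rho)$.

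For a scalar or vector sequence $f$, define its running average by
$$\bar f_1=f_1,\qquad\bar f_{n+1}=(1-\lambda\alpha_n)\bar f_n+\lambda\alpha_nf_n.$$
Thus $\bar f_n=\sum_{i\le n}\pi_{ni}f_i$, with probability weights $\pi_{ni}=O((1-\lambda a)^{n-i})$. For an array $U(i,n)$, a bar on an argument denotes averaging in that argument. For example,
$$U(\bar n,n)=\sum_i\pi_{ni}U(i,n),\qquad U(\bar n,\bar n)=\sum_{i,l}\pi_{ni}\pi_{nl}U(i,l).$$

Call an array *negligible* if it is $O(\Gamma^me_{i,n}/n)$ for some absolute exponent $m$. Call a sequence $U$ *negligible* if $\sum n\chi_n|U_n|=O(\mathcal E)$. The symbol $\mathcal N$ denotes a negligible term of either sign.

If $U(i,n)$ is negligible, then so are the sequences $U(n,n)$, $U(n,n+1)$, $U(\bar n,n)$, $U(n,\bar n)$ and $U(\bar n,\bar n)$. Indeed, by the decay of $\pi_{ni}$ and the inequality $1/i\le\Gamma/n$, each of them is
$$O\Big(\frac1n\sum_{l\le n+1}(1-\lambda a/2)^{n-l}e_l\Big),$$
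and $\chi_n\le8\chi_l$ for $l\le n+1$. Sequences of size $O((1-\lambda a)^n)$ are also negligible.

For bounded real sequences, write $U\preceq V$ if
$$\sum_nn\chi_n(U_n-V_n)\le O(\mathcal E),$$
and write $U\simeq V$ if $U\preceq V$ and $V\preceq U$. The sequence $\chi_n$ decreases, and $|n\chi_n-(n-1)\chi_{n-1}|=O(\chi_n)$. Summation by parts therefore gives two rules.

- **(R1)** If $U$ is bounded and $U_n/n$ is negligible, then $U_{n+1}-U_n\simeq0$. This applies in particular when $U$ is a single or double average of an array of size $O(\Gamma^m(r\rho+r^2))$.
- **(R2)** If $0\le U_n=O(n)$, then $(U_{n+1}-U_n)/n\succeq0$.

**Step 2. A reflection identity.** Define
$$z_n=\frac1n\sum_{t=0}^{n-1}T^tx_n,\qquad h_n=x_n-z_n,\qquad\sigma_n=-2\langle\Delta_n,h_n\rangle-\|\Delta_n\|^2,$$
$$E_n=\sum_{t=0}^n\|A_n(t)\|^2,\qquad E_n^*=\sum_{t=0}^n\Big(1-\frac{2t}n\Big)^2\|A_n(t)\|^2,$$
$$B_n=\frac1n\sum_{t=0}^n\big(\|g_n(t)\|^2+|\delta_t(x_n,x_{n+1})|\big).$$
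We claim that
$$E_{n+1}-E_n+(1-b)nB_n\le n|\sigma_n|+O(e_n+e_{n+1}),\tag{3.2}$$
$$E_{n+1}^*-E_n^*+\frac2nE_n^*\le n|\sigma_n|+O(e_n+e_{n+1}).\tag{3.3}$$

For $0\le t\le n$, the definitions give
$$\delta_t(x_n,x_{n+1})+\|g_n(t)\|^2=2\alpha_n\langle\Delta_n,g_n(t)\rangle,\tag{3.4}$$
$$\delta_t(T^{n-t}x_n,x_{n+1})=\|\alpha_n\Delta_n+A_n(n-t)\|^2-\|(1-\alpha_n)\Delta_n+A_{n+1}(t)\|^2,$$
$$\delta_t(T^{n-t}x_n,x_n)=\|A_n(n-t)\|^2-\|\Delta_n+A_n(t)\|^2.\tag{3.5}$$
Let $\omega_t=\omega_{n-t}\in[0,1]$. Expand the squares, sum with the weights $\omega_t$, and substitute $t\mapsto n-t$ in the terms containing $A_n(n-t)$. We obtain
$$\begin{aligned}
\sum_{t=0}^n\omega_t\Big[&\|A_{n+1}(t)\|^2-\|A_n(t)\|^2+\delta_t(T^{n-t}x_n,x_{n+1})\\
&+\frac{1-\alpha_n}{\alpha_n}\big(\delta_t(x_n,x_{n+1})+\|g_n(t)\|^2\big)\Big]
=(1-2\alpha_n)\sum_{t=0}^n\omega_t\,\delta_t(T^{n-t}x_n,x_n).
\end{aligned}\tag{3.6}$$
By (3.5), $\sum_{t=0}^n\delta_t(T^{n-t}x_n,x_n)=n\sigma_n+\|\Delta_n\|^2$. By (3.1), the negative parts of all the $\delta_t$ in (3.6) have sum $O(e_n+e_{n+1})$. Hence the right side of (3.6) is at most $n|\sigma_n|+O(e_n+e_{n+1})$. Taking $\omega_t=1$ and using $\|A_{n+1}(n+1)\|\le r_{n+1}$ proves (3.2).

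For (3.3), take $\omega_t=(1-2t/n)^2$. When $n$ is replaced by $n+1$, this weight changes by
$$-\frac2n\omega_t+\frac2n\Big(1-\frac{2t}n\Big)+O(n^{-2}).$$
In summing this change against $\|A_{n+1}(t)\|^2$, we may use $\|A_n(t)\|^2$ instead at a cost $O(r\rho)$, by (2.2). The first term then contributes $-2E_n^*/n$, and the last contributes $O(\rho^2/n)=O(r\rho)$.

The middle term is odd under $t\mapsto n-t$. Applying (3.1) and (3.5) at both $t$ and $n-t$ gives $\|A_n(t)\|^2-\|A_n(n-t)\|^2=O(e_n)$. So this term contributes $O(e_n)$, and (3.3) follows.

**Step 3. Comparison of two orbits.** To control $\sigma_n$, we average the quantities $\delta_j$ along orbits, in the spirit of Baillon's ergodic theorem [1]. Put
$$c_n=x_n+\tfrac12\Delta_n,\qquad y_n=\sum_{t=0}^{n-1}\frac{2(n-t)}{n(n+1)}T^tx_n,\qquad\gamma_n=\|h_n\|^2-\frac1n\sum_{j=1}^n\|T^jx_n-z_n\|^2,$$
and define
$$\begin{aligned}
S(i,n)&=\langle\Delta_i,z_n-c_i\rangle+\langle\Delta_n,z_i-c_n\rangle,\\
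W(i,n)&=\gamma_n+\langle\Delta_i,y_n-c_i\rangle-2\langle z_i-z_n,h_n\rangle,\\
V(i,n)&=2\langle x_n-x_i,h_i+h_n+\Delta_i\rangle-\|\Delta_i\|^2-2\langle\Delta_i,h_n\rangle.
\end{aligned}$$
The array $S$ is symmetric, and $S(n,n)=\sigma_n$. We claim that
$$\mathcal N\le W(i,n)\le2S(i,n)+\mathcal N\qquad\text{for all }i,n,\tag{3.7}$$
$$V(i,n)\ge\frac{E_n-E_i}{n}+\mathcal N\qquad\text{for }i\le n.\tag{3.8}$$

Let $z_i^+=z_i+\Delta_i/i=\frac1i\sum_{s=1}^iT^sx_i$. For $1\le j\le n$, telescoping first in $s$ and then in $t$ gives
$$\begin{aligned}
I_j&:=\sum_{s=0}^{i-1}\sum_{t=0}^{j-1}\delta_1(T^sx_i,T^tx_n)\\
&=2\sum_{t=0}^{j-1}\langle\Delta_i,T^tx_n-c_i\rangle+i\big(\|x_n-z_i^+\|^2-\|T^jx_n-z_i^+\|^2\big).
\end{aligned}$$
Consequently $I_n/i=2S(i,n)+\mathcal N$, and
$$\frac1{in}\sum_{j=1}^nI_j=\frac{n+1}i\langle\Delta_i,y_n-c_i\rangle+\gamma_n-2\langle z_i^+-z_n,x_n-z_n^+\rangle=W(i,n)+\mathcal N.$$

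Now split the $i\times j$ rectangle defining $I_j$ into diagonals on which $s-t$ is constant. A diagonal of length $l$ contributes one term $\delta_l$ of the form (3.1). Each length less than $\min(i,j)$ occurs twice, and the length $\min(i,j)$ occurs at most $i+n$ times. Therefore
$$I_j\ge-\big(1+(i+n)\beta_{\min(i,j)}\big)O(\Gamma^2e_{i,n}).$$
The same bound, with $n-j$ in place of $j$, holds for $I_n-I_j$. Since $\sum_{j\le n}\beta_{\min(i,j)}=O(\Gamma)$, both $\frac1{in}\sum_jI_j$ and $\frac1{in}\sum_j(I_n-I_j)$ are bounded below by negligible arrays. This proves (3.7).

For (3.8), put $\xi=x_n-x_i$. By (3.1),
$$-O(\Gamma^2e_{i,n})\le\sum_{s=0}^{i-1}\delta_{i-s}(T^sx_i,x_n)=\sum_{s=0}^{i-1}\|\xi+A_i(s)\|^2-\sum_{t=1}^i\|\Delta_i-\xi+A_n(t)\|^2.$$
We have $\|\xi\|\le\Gamma r$. By (2.2), $\|A_n(t)\|=O(\Gamma r)$ for $i\le t\le n$. So we may change the last range to $0\le t\le n-1$ at a cost $O(\Gamma^3r^2)$. The right side becomes
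$$E_i-E_n+i\big(\|\xi\|^2+2\langle\xi,h_i\rangle\big)-n\big(\|\Delta_i-\xi\|^2+2\langle\Delta_i-\xi,h_n\rangle\big)+O(\Gamma^3r^2).$$
Dividing by $n$ gives (3.8).

**Step 4. Averaging the comparisons.** For a sequence $f$, write $f_n'=\lambda(f_n-\bar f_n)$ and $Df_n=(f_{n+1}-f_n)/\alpha_n$. Then
$$\bar f_{n+1}=\bar f_n+\alpha_nf_n',\qquad f'_{n+1}=(1-\lambda\alpha_n)f_n'+\lambda\alpha_nDf_n.$$
In particular, $\|f_n'-\overline{Df}_n\|\le(1-\lambda a)^{n-1}\|Df_1\|$. Put
$$v=x'=z'+h',\qquad u=\Delta-v,\qquad\tau_n=S(\bar n,n),\qquad\Sigma_n=S(\bar n,\bar n).$$
Since $Dx=\Delta$, we have $v_{n+1}=v_n+\lambda\alpha_nu_n$, and interchanging $v$ and $\bar\Delta$ below causes only negligible errors. By (3.7), each of $\sigma,\tau,\Sigma$ differs from its absolute value by a negligible sequence. In this step and the next we mostly omit the subscript $n$. We shall prove
$$(2-\lambda)\alpha\Sigma+2\alpha(1-\alpha)Y\preceq0,\qquad\text{where }Y=\|\Delta\|^2-\langle v,z'\rangle.\tag{3.9}$$

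For $f=\Delta$ or $f=h$, let $X_n^f=\sum_i\pi_{ni}\langle x_n-x_i,f_i\rangle$. Then
$$X^f_{n+1}=(1-\lambda\alpha)X_n^f+\alpha\langle\Delta,\bar f_{n+1}\rangle.$$
Applying (R1) to $X^f$, $\overline{\|\Delta\|^2}$, $\|v\|^2$ and $\langle v,\bar h\rangle$ yields, respectively,
$$\begin{aligned}
\lambda\alpha X^f&\simeq\alpha\langle\Delta,\bar f_{n+1}\rangle,&\qquad\alpha\overline{\|\Delta\|^2}&\simeq\alpha\|\Delta\|^2,\\
2\alpha\langle u,v\rangle&\simeq-\lambda\alpha^2\|u\|^2,&\qquad\lambda\alpha\langle u,\bar h_{n+1}\rangle&\simeq-\alpha\langle v,h'\rangle.
\end{aligned}\tag{3.10}$$
The third relation implies
$$2\alpha\langle\Delta,v_{n+1}\rangle\simeq2\alpha\|v\|^2+\lambda\alpha^2(\|\Delta\|^2-\|v\|^2).$$
With $Q=\alpha(1-\alpha)\|\Delta\|^2+\alpha^2\|v\|^2$, it follows from (3.10) that
$$\lambda\alpha\big(2X^\Delta-\overline{\|\Delta\|^2}\big)\simeq2\alpha\|v\|^2-\lambda Q,\qquad
\lambda\alpha X^h\simeq\alpha\langle v,\bar h\rangle+\Big(\alpha^2-\frac\alpha\lambda\Big)\langle v,h'\rangle.$$
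On the other hand, $\bar z-x=-\bar h-v/\lambda$ and $h=\bar h+h'/\lambda$. The definitions of $S$ and $V$ therefore give
$$\Sigma=-2\langle v,\bar h\rangle-\frac2\lambda\|v\|^2+2X^\Delta-\overline{\|\Delta\|^2}+\mathcal N,$$
$$V(\bar n,n)=2X^h+\frac{2(1-\lambda)}\lambda\Big\langle v,\bar h+\frac{h'}\lambda\Big\rangle+2X^\Delta-\overline{\|\Delta\|^2}+\mathcal N.$$
Substituting, we find
$$\alpha\Sigma\simeq-2\alpha\langle v,\bar h\rangle-Q,$$
$$\lambda\alpha V(\bar n,n)\simeq2(2-\lambda)\alpha\langle v,\bar h\rangle-2\alpha(1-\alpha)\langle v,h'\rangle+2\alpha\|v\|^2-\lambda Q.$$
Hence
$$(2-\lambda)\alpha\Sigma+\lambda\alpha V(\bar n,n)\simeq-2\alpha(1-\alpha)Y.$$
By (3.8) and (R2), $\lambda\alpha V(\bar n,n)\ge(\bar E_{n+1}-\bar E_n)/n+\mathcal N\succeq0$. This proves (3.9).

**Step 5. Choice of $\lambda$.** We show that, for a suitable $\lambda$ depending only on $a$ and $b$,
$$|\sigma|+B+\|u\|^2\preceq0.\tag{3.11}$$
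Let $\varphi=y-z$ and
$$Z=\lambda|\tau|+\lambda^2(|\sigma|+|\Sigma|)+\lambda\|u\|\,\|\varphi'\|.$$
In the mixed difference $U(n,n)-U(\bar n,n)-U(n,\bar n)+U(\bar n,\bar n)$, all terms of $U$ that depend on only one index cancel. Taking $U=S$ and $U=W$, and using (3.7) in the second case, we get
$$2\langle u,z'\rangle=\lambda(\sigma-2\tau+\Sigma)+\mathcal N,$$
$$\lambda\langle u,z'+\varphi'\rangle-2\langle z',h'\rangle\le2\lambda^2(\sigma+\Sigma)+\mathcal N.$$
It follows that
$$\langle u,z'\rangle\ge-\lambda|\tau|+\mathcal N,\qquad\langle z',h'\rangle\ge-Z+\mathcal N.\tag{3.12}$$

We now use two expansions of $Y$:
$$Y=\|\Delta-z'\|^2+2\langle u,z'\rangle+\langle z',h'\rangle=\|u\|^2+2\langle u,v\rangle+\|h'\|^2+\langle z',h'\rangle.$$
The first, with (3.12), gives the pointwise bound $Y+3Z\ge\mathcal N$. Therefore
$$\alpha(1-\alpha)Y\succeq(1-b)\alpha Y-Z.$$
The second, with (3.10) and (3.12), gives $\alpha Y\succeq\frac a2\|u\|^2-Z$. Thus (3.9) implies
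$$a(1-b)\big(|\Sigma|+\|u\|^2\big)\preceq4Z.\tag{3.13}$$

It remains to estimate $Z$. With $q=\lambda\alpha\le1/2$, we have
$$\Sigma_{n+1}=(1-q)^2\Sigma+2q(1-q)\tau+q^2\sigma.$$
By (R1), $2\alpha(1-q)\tau+\lambda\alpha^2\sigma\simeq\alpha(2-q)\Sigma$. This gives the first of the following relations, while (3.2) and (R2) give the second:
$$a|\tau|+\lambda a^2|\sigma|\preceq2|\Sigma|,\qquad(1-b)B\preceq|\sigma|.\tag{3.14}$$

Next,
$$\varphi_n=\sum_{t=0}^{n-1}\Big(\frac1n-\frac{2(n-t)}{n(n+1)}\Big)A_n(t).$$
The coefficients have modulus at most $1/n$, and they change by $O(1/n)$ in $\ell^1$-norm when $n$ increases by one. Hence
$$\|\varphi_{n+1}-\varphi_n\|\le\frac1n\sum_{t<n}\|g_n(t)\|+O(\rho_{n+1}/n).$$
This bound is $O(r_n)$, and its square is at most $2B_n+\mathcal N$. By Jensen's inequality and (R1),
$$a\|\varphi'\|^2\preceq\alpha\overline{\|D\varphi\|^2}\simeq\alpha\|D\varphi\|^2\preceq\frac2aB.$$
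Combine this with (3.14) and with $\lambda\|u\|\|\varphi'\|\le\lambda^{1/2}\|u\|^2+\lambda^{3/2}\|\varphi'\|^2$. The result is
$$Z\preceq c\,\lambda^{1/2}\big(|\Sigma|+\|u\|^2\big),$$
where $c$ depends only on $a$ and $b$. Fix $\lambda$ so that $8c\lambda^{1/2}\le a(1-b)$. Then (3.13) gives $|\Sigma|+\|u\|^2\preceq0$, and (3.14) gives (3.11).

**Step 6. Proof of (iii) and (iv).** Let $n\ge8$ and $m=\lfloor n/8\rfloor$. For $0\le s,t\le m$,
$$\|A_n(s)\|\le\|A_n(s+t)\|+L\|A_n(t)\|.$$
The weights in $E_n^*$ are at least $1/4$ on $[0,2m]$. Squaring and averaging over $t$ therefore gives $\|A_n(s)\|^2=O(E_n^*/n)$. Every $t\le n$ is a sum of at most $15$ integers $s_l\in[0,m]$, and then $\|A_n(t)\|\le L\sum_l\|A_n(s_l)\|$. Thus
$$n\rho_n^2=O(E_n^*)=O(E_n)\qquad(n\ge8).\tag{3.15}$$

By (3.3), (R2) and (3.11), $\sum\chi_nE_n^*/n=O(\mathcal E)$. Hence $\sum\chi_n\rho_n^2=O(\mathcal E)$, and Lemma 2.2 gives
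$$\mathcal E\le M_0(\eta\mathcal E+J^5),$$
where $M_0$ is independent of $J$ and $N$. Fix $J$ so large that $M_0\eta\le1/2$. Then $\mathcal E=O(1)$ uniformly in $N$.

Let $N\to\infty$. Since $\Delta_{n+1}-\Delta_n=u_{n+1}-(1-\lambda\alpha_n)u_n$, monotone convergence and (3.11) yield
$$\sum_n(e_n+\rho_n^2)+\sum_nn\big(|\sigma_n|+B_n+\|\Delta_{n+1}-\Delta_n\|^2\big)=O(1).\tag{3.16}$$
By (3.2), the positive parts of $E_{n+1}-E_n$ have sum $O(1)$. So $E_n=O(1)$ and $E_n$ converges. Its limit is $0$, because $\sum E_n/n\le2\sum\rho_n^2<\infty$. Now (3.15) proves (iii), the indices $n<8$ being covered by Lemma 2.2. Each quantity in (1.3) is at most $\max(\rho_j,\rho_{j+1})$, which proves (iv).

**Step 7. The orbits beyond time $n$.** Call a sequence $U$ *small* if $\sum n|U_n|=O(1)$. This property is preserved by finite sums and by bounded shifts of the index. By (3.16) and Lemma 2.2, the sequences $B_n$, $\|\Delta_{n+1}-\Delta_n\|^2$ and $r_n^2/n$ are small. Put $K=\lceil1/a\rceil$ and
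$$\zeta_n(t)=T^{n+t}x_n-T^tx_n-\Delta_n=A_n(t)-(I-T^t)(T^nx_n).$$
Note that $\|\zeta_n(t)\|\le(1+L)r_n$.

Choose $m\in[n,n+K]$ and $\gamma\in[0,1]$ with $\alpha_n+\dots+\alpha_{m-1}+\gamma\alpha_m=1$, and let $x^*=(1-\gamma)x_m+\gamma x_{m+1}$. Then $x^*-x_n$ is a convex combination of $\Delta_n,\dots,\Delta_m$. So
$$\|x^*-T^nx_n\|\le\sum_{i=n}^{m-1}\|\Delta_{i+1}-\Delta_i\|.$$
Lemma 2.1 compares $(I-T^t)x^*$ with $(1-\gamma)A_m(t)+\gamma A_{m+1}(t)$. It gives
$$\|\zeta_n(t)\|^2=O\Big(\sum_{i=n}^m\big(\|\Delta_{i+1}-\Delta_i\|^2+\|g_i(t)\|^2\big)+|\delta_t(x_m,x_{m+1})|+\kappa_tr_m^2\Big).$$
Hence $\frac1n\sum_{t=0}^n\|\zeta_n(t)\|^2$ is small. Set
$$\Theta_n=\Delta_n+\frac1n\sum_{t=1}^n\zeta_n(t).$$
Then $\|\Theta_n\|=O(r_n)$, and both $\|\Theta_n-\Delta_n\|^2$ and $\|\Theta_{n+1}-\Theta_n\|^2$ are small.

For $1\le t\le n$, write $n+t=(n+1)+(t-1)$ in the term $T^{n+t}x_{n+1}$. This gives
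$$g_n(n+t)=(T^tx_n-T^{t-1}x_n)+g_n(t-1)+\Delta_n-\Delta_{n+1}+\zeta_n(t)-\zeta_{n+1}(t-1).\tag{3.17}$$
Averaging over $t$, we get
$$\frac1n\sum_{t=1}^ng_n(n+t)=\Theta_n-\Theta_{n+1}+\frac1n\sum_{t=0}^{n-1}g_n(t)+O\Big(\frac{r_n+r_{n+1}}n\Big).\tag{3.18}$$
Consider the nonnegative numbers
$$G_n=\frac1n\sum_{t=1}^n\Big(\big[\delta_{n+t}(x_n,x_{n+1})+\kappa_{n+t}r_n^2\big]+\|g_n(n+t)\|^2\Big).$$
Identity (3.4) holds for every $t\ge0$. Taking the inner product of (3.18) with $2\Delta_n$ therefore shows that $G_n/\alpha_n-2\langle\Delta_n,\Theta_n-\Theta_{n+1}\rangle$ is small. Consequently
$$G_n/\alpha_n-\big(\|\Theta_n\|^2-\|\Theta_{n+1}\|^2\big)$$
is small as well. The partial sums of $\sum n(\|\Theta_n\|^2-\|\Theta_{n+1}\|^2)$ are at most $\sum\|\Theta_n\|^2=O(1)$. Since $G_n\ge0$, we conclude that $G$ is small.

This has two consequences. First, (3.17) shows that $\frac1n\sum_{t=1}^n\|T^tx_n-T^{t-1}x_n\|^2$ is small. As every power of $T$ is $L$-Lipschitz,
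$$\|T^nx_n-T^{n-1}x_n\|^2\ \text{ and }\ \|T^{n+1}x_n-T^nx_n\|^2\ \text{ are small.}\tag{3.19}$$
Second, for $j\in\{n,n+1\}$ and $1\le t\le n$,
$$\delta_j(x_n,x_{n+1})\le\delta_{n+t}(x_n,x_{n+1})+\kappa_{n+t-j}L^2r_n^2.$$
Averaging gives $\delta_j(x_n,x_{n+1})\le G_n+O(r_n^2/n)$. By (iii), $nr_n^2=O(1)$, so $(\kappa_n+\kappa_{n+1})r_n^2$ is small. Therefore the nonnegative sequences
$$\delta_j(x_n,x_{n+1})+\kappa_j\|x_n-x_{n+1}\|^2,\quad j=n,\,n+1,\quad\text{are small.}\tag{3.20}$$

**Step 8. Proof of (i) and (ii).** Let $n>K$. Choose $m\in[n-K,n-1]$ and $\gamma\in[0,1]$ with
$$(1-\gamma)\alpha_m+\alpha_{m+1}+\dots+\alpha_{n-1}=1,$$
and put $x^*=(1-\gamma)x_m+\gamma x_{m+1}$. Both $x_n-x^*$ and $(1-\gamma)T^mx_m+\gamma T^{m+1}x_{m+1}-x^*$ are convex combinations of $\Delta_m,\dots,\Delta_n$. Thus
$$\|x_n-(1-\gamma)T^mx_m-\gamma T^{m+1}x_{m+1}\|\le\sum_{i=m}^{n-1}\|\Delta_{i+1}-\Delta_i\|.$$
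By (3.19), the quantity $\|x_n-(1-\gamma)T^jx_m-\gamma T^jx_{m+1}\|^2$ is small, as a sequence in $n$, for both $j=m$ and $j=m+1$. By Lemma 2.1 and (3.20), so are $\|x_n-T^mx^*\|^2$ and $\|x_n-T^{m+1}x^*\|^2$. Finally,
$$\|x_n-Tx_n\|\le\|x_n-T^{m+1}x^*\|+L\|T^mx^*-x_n\|.$$
The indices $n\le K$ are covered by Lemma 2.2, so (i) holds.

The explicit bound in (ii) follows from $\sum_{j\le n}j\ge n^2/2$. Moreover,
$$\frac{n^2}4\min_{1\le j\le n}\|x_j-Tx_j\|^2\le\sum_{j\ge n/2}j\|x_j-Tx_j\|^2\to0.$$
This completes the proof. $\square$

We next show that every nonincreasing summable sequence occurs as a lower bound for the residuals.

**Theorem 3.2.** *Let $0<a\le\alpha_n\le b<1$, let $\theta>0$, and let $\{\epsilon_n\}$ be positive, nonincreasing and summable. There exist $x_1\in\ell^2$ and an asymptotically nonexpansive $T:\ell^2\to\ell^2$, with $T0=0$ and $\sum(k_n-1)\le\theta$, such that the sequence* (1.1) *satisfies, for every $n$,*
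$$\|x_n-Tx_n\|\ge\epsilon_n$$
*and*
$$\min\big\{\|x_n-T^nx_n\|,\ \|x_{n+1}-x_n\|,\ \|x_{n+1}-T^nx_{n+1}\|\big\}\ge\sqrt{\epsilon_n}.\tag{3.21}$$

*Proof.* We first construct a block on $\mathbb C^2$, viewed as a real Hilbert space. Fix an integer $m\ge4$ and a number $\gamma>0$. Let
$$\mu=\exp(-m^{-4}+\mathrm i\,m^{-3}),\qquad\phi(z)=\min(1,|z|)\,(z/|z|)^m,\qquad\phi(0)=0.$$
The radial and tangential derivatives of $\phi$ are orthogonal and have norms at most $1$ and $m$. So $\phi$ is $m$-Lipschitz. Define
$$T(z,w)=\big(\mu z,\ \gamma m^{-2}\phi(\mu z)\big).$$
Then $T^n(z,w)=(\mu^nz,\gamma m^{-2}\phi(\mu^nz))$, and
$$\operatorname{Lip}(T^n)^2\le\exp(-2n/m^4)\,(1+\gamma^2/m^2).$$
The right side is at most $1$ when $n\ge\gamma^2m^2/2$. Hence
$$\sum_n\big(\operatorname{Lip}(T^n)^2-1\big)_+\le\gamma^4/2.\tag{3.22}$$

Start (1.1) at $(z_1,w_1)=(\mathrm e^3,0)$. With $\nu_n=1-\alpha_n+\alpha_n\mu^n$ and $\psi_n=\gamma m^{-2}\phi(\mu^nz_n)$, we have
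$$z_{n+1}=\nu_nz_n,\qquad w_{n+1}=(1-\alpha_n)w_n+\alpha_n\psi_n.$$
In particular, $|w_n|\le\gamma m^{-2}$. For $n\le m^2$,
$$1\ge|\nu_n|\ge\operatorname{Re}\mu^n\ge\exp(-2/m^2),\qquad\operatorname{Im}\mu^n\ge\frac n{2m^3},\qquad\frac{an}{2m^3}\le\arg\nu_n\le\frac n{m^3}.$$
It follows that $|\mu^tz_n|\ge1$ for $0\le t\le m^2$ and $n\le m^2+1$.

Let $m^2/4<n\le m^2$. The numbers $\psi_{n-2}$ and $\psi_{n-1}$ have modulus $\gamma m^{-2}$, and the angle between them is $m\arg(\mu\nu_{n-2})\in[a/16,1]$. Now $w_n$ is a convex combination of $\psi_{n-1}$, $\psi_{n-2}$ and $w_{n-2}$, in which the first two have weights at least $a(1-b)$. Therefore
$$|w_n|\le(1-c_0)\gamma m^{-2},\qquad c_0=2a(1-b)\big(1-\cos(a/32)\big)>0.$$
Since $|\phi(\mu z_n)|=1$, we obtain $\|x_n-Tx_n\|\ge c_0\gamma/m^2$. Also $|1-\mu^n|\ge1/(8m)$, so the minimum in (3.21) is at least $a/(8m)$.

We now combine the blocks. For $l\ge2$, put $s_l=4^l\epsilon_{4^{l-1}}$. By Cauchy condensation, $\sum s_l<\infty$. Take the block with $m=2^l$ and $\gamma=\gamma_0\sqrt{s_l}$. Conjugate it by the dilation of ratio $R_0\sqrt{s_l}$, and dilate its starting point accordingly. Add one copy of $\mathbb R$, with the zero mapping and the starting point $R_0$.

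The Hilbert sum of these spaces is isometric to $\ell^2$ and contains the combined starting point. The blocks fix $0$ and have uniformly bounded Lipschitz constants, so their direct sum $T$ is well defined. Put $k_n=\max(1,\operatorname{Lip}(T^n))$. By (3.22),
$$\sum_n(k_n-1)\le\tfrac12\gamma_0^4\sum_ls_l^2\le\theta$$
once $\gamma_0$ is small enough.

For $4^{l-1}<n\le4^l$, block $l$ gives $\|x_n-Tx_n\|\ge c_0\gamma_0R_0\epsilon_n$, and it bounds the minimum in (3.21) below by $aR_0\sqrt{\epsilon_n}/8$. For $n\le4$, the real coordinate makes all four quantities at least $a(1-b)^4R_0$. A sufficiently large $R_0$ finishes the proof. $\square$

**Remark 3.3.** (a) No fixed rate faster than $1/n$ is valid for all mappings in Theorem 3.1(ii). Given positive numbers $\omega_n\to0$, choose $n_1<n_2<\cdots$ with $\omega_{n_l}\le4^{-l}$, and put
$$\epsilon_n=\sum_{l:\,n_l\ge n}\frac{2^{-l}}{n_l}.$$
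This sequence is nonincreasing and summable, and $n_l\epsilon_{n_l}\ge2^l\omega_{n_l}$. For the mapping of Theorem 3.2, $\min_{j\le n}\|x_j-Tx_j\|$ is therefore not $O(\omega_n/n)$. Likewise, none of the first three quantities in (1.3) is $O(\sqrt{\omega_j/j})$, even after minimizing over earlier indices.

(b) Under (1.2), suppose that $m$ indices satisfy $\|x_n-Tx_n\|>\epsilon$. Then Theorem 3.1(i) gives $\epsilon^2m(m+1)/2\le M^2R^2$. So at most $\sqrt2MR/\epsilon$ terms of the entire sequence have residual larger than $\epsilon$. This establishes the $O(1/\epsilon)$ iteration count discussed in [13, Rem. 3.2(a)], whereas Theorem 1.1 yields only $O(1/\epsilon^2)$.

(c) The constant $M$ depends on $\{k_n\}$ through $\sum\kappa_j$ and through the index $J$ chosen in Step 6. It therefore uses a tail estimate for this series, which the bounds in [7] do not need.

(d) As in [13], all rates count steps of (1.1), and the $n$th step requires an evaluation of $T^n$.

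## 4. Final remarks

Under (1.2), Theorems 3.1 and 3.2 determine the optimal best-iterate rates in Hilbert spaces for all four quantities in (1.3), and the optimal last-iterate rates for the first three. Two questions remain. We do not know whether the last-iterate bound $o(1/\sqrt n)$ for $\|x_n-Tx_n\|$ is optimal. Also, the construction in Theorem 3.2 uses constants $k_n>1$, so it leaves open whether (1.1) has a best-iterate rate faster than $o(1/n)$ when $T$ is nonexpansive.
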